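\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\var}{\operatorname{var}}

\title{Sharp limits for debiased estimation\\ with a black-box outcome representation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several superefficient estimators of treatment effects adjust for a fitted outcome regression in place of the covariates. Their theory needs the resulting error to be of second order, and obtains this from assumptions on conditional expectations given the fit. We determine what is possible when an independently trained fit is assumed only to have root mean squared error at most $\eps$. For a counterfactual mean with bounded outcomes, and for every nondegenerate law $\nu$ of the true regression among the treated, the minimax error has order $\omega_\nu(\eps)+n^{-1/2}$, where $\omega_\nu$ is a transport modulus of $\nu$. The modulus is $O(\eps^2)$ if and only if $\nu$ has finite support. It has order $\eps$ if $\nu$ has an absolutely continuous part, and every exponent in between occurs. A new weighting estimator attains the bound without knowing $\nu$ or $\eps$. Its only overlap requirement is a known lower bound on the probability of treatment within strata of the true regression, a condition under which isotonic calibration can be inconsistent. For $n^{-1/2}\le\eps\to0$, negligible worst-case bias is possible exactly when $\omega_\nu(\eps)=o(n^{-1/2})$. In that case the estimator, tuned to $\eps$, has the superefficient oracle influence function. Under strict overlap we also obtain the minimax rate with two black-box nuisance estimates, for every pair of nondegenerate nuisance laws.
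\end{abstract}

\section{Introduction}

Efficient nonparametric estimators of a treatment effect weight observations by the inverse propensity score, and they become unstable when that score approaches zero. Much of this weighting looks unnecessary. To identify a counterfactual mean it is enough to adjust for the true outcome regression, which is a scalar (Hansen, 2008). Treatment may be well mixed within strata of this scalar even when it is nearly determined by the covariates.

A line of work builds estimators on this observation. Benkeser, Cai and van der Laan (2020) replace the propensity score by the probability of treatment given a fitted regression, and derive a variance below the nonparametric efficiency bound. The adaptive debiased machine learning (ADML) framework of van der Laan, Carone, Luedtke and van der Laan (2023) extends the idea to general learned representations. It proposes isotonic calibration of a fitted regression, or of a fitted conditional average treatment effect (CATE), as an automatic way to obtain such estimators. Doubly robust inference rests on a related mechanism (Benkeser et al., 2017; Dukes et al., 2024; van der Laan, Luedtke and Carone, 2024).

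These methods need the cost of learning the representation to be quadratic in its error, so that the rate $o(n^{-1/4})$ suffices. Lemma~1 of the ADML paper gives such a bound if certain conditional expectations, given both the fitted and the true representation, are Lipschitz with a constant free of $n$. This assumption concerns the fine structure of the learner's error, and a risk bound does not imply it. We ask at which distributions the quadratic bound holds without it, what replaces the bound elsewhere, and whether overlap across strata of the true regression is really enough.

\subsection{Contributions of this work}

One quantity governs the answers. For a law $\nu$ on a bounded interval, define the \emph{self-transport modulus}
\begin{equation}\label{eq:modulus}
\omega_\nu(\eps)=\sup\big\{E|U-U'|:\ U\sim\nu,\ U'\sim\nu,\ E(U-U')^2\le\eps^2\big\}.
\end{equation}
Throughout, outcomes are bounded and the fits come from independent training data. Lower bounds are for the worst case over fits of a given accuracy. We prove the following.
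\begin{enumerate}
\item The modulus gives the worst-case cost of learning a representation, up to constants. This holds at each distribution with strict overlap whose propensity score has variance bounded below within strata (Theorem~\ref{thm:approx}). When the representation is the regression itself, the cost is quadratic if and only if the regression takes finitely many values.
\item Under overlap across strata alone, a transport-weighted estimator has error of order at most $\omega_\nu(\eps)+n^{-1/2}$, for all $\nu$ and $\eps$ at once (Theorem~\ref{thm:upper}). For a counterfactual mean and nondegenerate $\nu$, no estimator has a better rate, even one that knows $\nu$ and is promised strict overlap (Theorem~\ref{thm:lower}).
\item When the modulus is $o(n^{-1/2})$, a tuned version has the oracle influence function and valid Wald intervals (Theorem~\ref{thm:oracle}). Validity is uniform over regressions with separated values, whatever the shape of their level sets. The upper bound and this result extend to the CATE, with the usual second-order nuisance remainder.
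\item Under strict overlap, a bivariate modulus gives the minimax rate with two nuisance estimates, for each pair of nondegenerate nuisance laws (Theorem~\ref{thm:dr}). This rate can be polynomially smaller than the product of the two errors.
\end{enumerate}
These results do not contradict the theorems cited above. They show that the additional assumptions in those theorems cannot be removed unless the regression is finitely valued. Even there isotonic calibration does not in general deliver the oracle limit (Proposition~\ref{prop:iso}), so a different estimator is needed.

The closest lower bounds are those of Balakrishnan, Kennedy and Wasserman (2023) and Jin and Syrgkanis (2024), who show that the product rate is minimax when the true nuisances range over balls around the fits. Bonvini et al.\ (2024) add smoothness of conditional expectations given the fits. Liu, Mukherjee and Robins (2026) study admissibility in the ball model, and Gu et al.\ (2026) improve rates by using the learner's function class. We instead solve a separate minimax problem for each law of the true nuisance, with one estimator for all laws. This type of benchmark is borrowed from competitive distribution estimation (Orlitsky and Suresh, 2015). Hahn and Ridder (2013) computed the first-order effect of a smoothly perturbed generated regressor. Le Cam's (1953) theorem confines superefficiency to null sets in parametric models, but gives neither rates nor the exceptional distributions. Waagepetersen et al.\ (2026) ask when representation error is ignorable, and Theorem~\ref{thm:approx} answers the worst-case version of that question.

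Several ingredients are known. Minimum-variance balancing weights are due to Zubizarreta (2015), and transport-based weights appear in Kallus (2020) and Dunipace (2021). The benefit of separated values is familiar from margin conditions (Audibert and Tsybakov, 2007) and grouped fixed effects (Bonhomme and Manresa, 2015). Our lower bounds hide signs in small covariate cells, following Robins and Ritov (1997). Section~\ref{sec:dr} uses the double cross-fitting of Newey and Robins (2018).

Section~\ref{sec:setup} sets out the problem, and Section~\ref{sec:approx} studies the model approximation error. Section~\ref{sec:theory} presents the estimator and its theory. Section~\ref{sec:dr} treats two nuisance estimates. Proofs are in the appendices.

\section{Estimation from a learned score}\label{sec:setup}

\subsection{Preliminaries}

We observe $n$ independent draws from $P$, with empirical distribution $P_n$. We write $\|\cdot\|$ for the $L^2(P)$ norm and $\mathsf W_1,\mathsf W_2$ for the Wasserstein distances on $\mathbb R$. A \emph{self-coupling} of $\nu$ is a pair $(U,U')$ with both marginals equal to $\nu$. Expectations and norms are conditional on the training data, while $o_p$ statements include its randomness. Constants $C$ may change from line to line. Unless stated otherwise, they depend only on the overlap constant $\eta$ introduced below.

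\subsection{General framework}

Each observation contains a variable $X$. The target is $\psi=E\theta(X)$ for an unknown function $\theta$ with values in $[-1,1]$. A function $w$ with values in $[0,1]$ measures how informative an observation is about $\theta$. The training data provide a score $f$ with values in $[-1,1]$ and a weight $\hat w$ with values in $[0,1]$. They also define an observable response $R$ with $|R|\le3$ and
\[
E(R\mid X)=\hat w(X)\theta(X)+\rho(X),
\]
where $\rho$ is a remainder. Let $\nu$ be the law of $\theta(X)$ under the tilted distribution $w\,dP/Ew$. We use two conditions.
\begin{enumerate}
\item[(A1)] \emph{Overlap across strata:} $e(\theta):=E\{w(X)\mid\theta(X)\}\ge\eta$ almost surely, for a known $\eta>0$.
\item[(A2)] \emph{Accuracy:} $\|f-\theta\|\le\eps$ and $\|\hat w-w\|\le\min(\eps,\eta/2)$.
\end{enumerate}
Condition (A1) allows $w=0$ on a set of positive probability. The norm in (A2) covers that set too, so any extrapolation is the learner's responsibility.

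\begin{example}[Counterfactual mean]\label{ex:mean}
We observe covariates $W$, a binary treatment $A$ and an outcome $Y$. Potential outcomes lie in $[0,1]$, and there is no unmeasured confounding. Let $\pi(W)=P(A=1\mid W)$ and $\theta=E\{Y(1)\mid W\}$. Take $X=(W,A)$, $w=\hat w=A$ and $R=AY$, so that $\rho=0$. Then $\nu$ is the law of the regression among the treated, and (A1) says that $P(A=1\mid\theta)\ge\eta$. No estimate of $\pi$ is used. Put $\zeta=A(Y-\theta)$.
\end{example}

\begin{example}[Average treatment effect from a fitted CATE]\label{ex:cate}
With the same data, let $X=W$, let $\theta$ be the CATE, and let $w=\pi(1-\pi)$. Given $[0,1]$-valued estimates $\hat\pi$ of $\pi$ and $\hat m$ of $m=E(Y\mid W)$, take $\hat w=\hat\pi(1-\hat\pi)$ and
\[
R=\hat wf+(A-\hat\pi)\{Y-\hat m-(A-\hat\pi)f\}.
\]
Taking the conditional expectation gives $\rho=(\hat w-w)(f-\theta)+(\pi-\hat\pi)(m-\hat m)-(\pi-\hat\pi)^2f$. Hence
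\begin{equation}\label{eq:rho}
E|\rho|\le\|\hat\pi-\pi\|\big(\|f-\theta\|+\|\hat m-m\|+\|\hat\pi-\pi\|\big).
\end{equation}
Put $\zeta=(A-\pi)\{Y-E(Y\mid A,W)\}$.
\end{example}

In both examples $|\zeta|\le1$, $E(\zeta\mid X)=0$ and $E(\zeta^2\mid X)\le w$. In general, $\zeta$ denotes a variable with these properties that does not depend on the training data. The \emph{oracle influence function} is
\begin{equation}\label{eq:D}
D=\bar\gamma\,\zeta+\theta-\psi,\qquad \bar\gamma=1/e(\theta).
\end{equation}
In Example~\ref{ex:mean} this is the superefficient influence function of Benkeser et al.\ (2020). In Example~\ref{ex:cate} it is the one derived for the calibrated R-learner in Example~4 of the ADML paper.

\section{Model approximation error}\label{sec:approx}

\subsection{A two-sided bound for general representations}

Consider Example~\ref{ex:mean}. Let $Q$ be the law of $W$ among the treated, $p=P(A=1)$ and $\alpha=1/\pi$. Suppose that $\theta=g(\phi_0(W))$ for a representation $\phi_0$ with values in $\mathbb R^d$ and a Borel map $g$ into $[0,1]$. Adjusting for another representation $\phi$ gives the working parameter
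\[
\Psi_\phi=E\big[E\{Y\mid A=1,\phi(W)\}\big].
\]
We allow $\phi$ to use an independent uniform variable, such as an irrelevant covariate. Let $\nu_0$ be the law of $\phi_0$ under $Q$. Define $\omega_{\nu_0,g}(\eps)$ as the supremum of $E|g(U)-g(U')|$ over self-couplings of $\nu_0$ with $E|U-U'|^2\le\eps^2$. When $\phi_0=\theta$, this is \eqref{eq:modulus}.

\begin{theorem}[Cost of learning a representation]\label{thm:approx}
Suppose that $\pi\ge\eta$ and $\var_Q(\alpha\mid\phi_0)\ge v_0$ almost surely, where $v_0\ge0$. For every $\eps>0$,
\[
\frac{\eta^2v_0}{4}\,\omega_{\nu_0,g}(\eps)\ \le\ \sup_{\phi:\ E_Q|\phi-\phi_0|^2\le\eps^2}|\Psi_\phi-\psi|\ \le\ \frac2\eta\,\omega_{\nu_0,g}(\eps).
\]
\end{theorem}

The distribution $P$ is fixed in this theorem, and $g$ need not be smooth. The lower bound requires $\pi$ to vary within strata of $\phi_0$. That variation is also the source of the efficiency gain from adjusting for $\phi_0$ alone.

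\subsection{The order of the modulus}

For a finite set $F\subset\mathbb R$, let $\operatorname{gap}(F)$ be the least distance between distinct points, with $\operatorname{gap}(F)=\infty$ for a singleton.

\begin{proposition}[First, second and intermediate orders]\label{prop:shape}
Let $\nu$ have bounded support, and let $U\sim\nu$. Limits and orders refer to $\eps\to0$, with constants depending on $\nu$.
\begin{enumerate}
\item[(i)] For every nonempty finite $F$, $\ \omega_\nu(\eps)\le\min\{\eps,\ 2E\operatorname{dist}(U,F)+2\eps^2/\operatorname{gap}(F)\}$.
\item[(ii)] If $\nu$ has a nonzero absolutely continuous part, then $\omega_\nu(\eps)\asymp\eps$.
\item[(iii)] If $\nu$ has finite support, then $\omega_\nu(\eps)=O(\eps^2)$. Otherwise $\omega_\nu(\eps)/\eps^2\to\infty$.
\item[(iv)] If $\nu$ puts mass proportional to $2^{-\kappa k}$ at $2^{-k}$ for $k\ge1$, where $\kappa>0$, then $\omega_\nu(\eps)\asymp\eps^{(2+2\kappa)/(2+\kappa)}$.
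\end{enumerate}
\end{proposition}

Adjustment for a score is biased only when the score merges units with different values of $\theta$. Merging a mass $s$ across a distance $t$ uses $st^2$ of the learner's squared error, and can create a bias of order $st$. With finitely many values, $t$ is bounded below and the two are comparable. With a continuous law, a fixed mass can be merged across a distance $\eps$.

\section{Estimation under overlap across strata}\label{sec:theory}

\subsection{Limitations of isotonic calibration}

In Example~\ref{ex:mean}, the calibrated plug-in estimator fits an isotonic regression of $Y$ on $f(W)$ among the treated and averages the fit over the sample. It can fail even for a finitely valued regression and an accurate score.

\begin{proposition}[Two failures]\label{prop:iso}
\begin{enumerate}
\item[(i)] There is a distribution satisfying (A1), with two-valued $\theta$, that has the following property. Whenever $\eps_n\to0$ and $n\eps_n^2\to\infty$, the estimator is inconsistent for some scores with $\|f-\theta\|\le\eps_n$.
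\item[(ii)] There is a distribution with strict overlap and constant $\theta$, and a root-$n$ consistent least squares score, for which the limit law is an equal mixture of two different centered normal laws. Their variances are the oracle variance and the nonparametric efficiency bound.
\end{enumerate}
\end{proposition}

Part (ii) is an instance of the nonnormal behavior of monotone estimators on flat regions; see Jankowski (2014).

\subsection{Proposed estimator}

Let $M=8/\eta$, and let $\Gamma$ be the set of $\gamma\in[0,M]^n$ with $n^{-1}\sum_i\gamma_i\hat w_i=1$. Measure the imbalance of a function $u$, with $u_i=u(X_i)$, by
\[
d_u(\gamma)=\mathsf W_2\Big(\frac1n\sum_{i=1}^n\delta_{u_i},\ \frac1n\sum_{i=1}^n\gamma_i\hat w_i\,\delta_{u_i}\Big).
\]
For a tolerance $h\ge0$, the \emph{transport-weighted estimator} is
\begin{equation}\label{eq:est}
\hat\psi_h=\frac1n\sum_{i=1}^n\hat\gamma_iR_i,\qquad
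\hat\gamma=\operatorname*{argmin}\Big\{\sum_i\hat w_i\gamma_i^2:\ \gamma\in\Gamma,\ d_f(\gamma)\le\max\big(h,\min_\Gamma d_f\big)\Big\}.
\end{equation}
We set $\hat\gamma_i=0$ when $\hat w_i=0$, which makes the solution unique, and $\hat\gamma=0$ if $\Gamma$ is empty. Written in terms of the transport plan, the problem is a linear program followed by a convex quadratic program.

The weights do not use the outcomes, so there is no selection effect. Quadratic transport keeps the values of $\theta$ close within matched pairs. The cap $M$ prevents a few badly scored units from standing in for many others. Together these properties turn the matching into a self-coupling of $\nu$, up to constants and sampling error.

\subsection{Minimax optimality for every law}

\begin{theorem}[Finite-sample error]\label{thm:upper}
Assume (A1) and (A2), and let $\bar\eps=\max(\eps,h,n^{-1/2})$. Then
\[
|E\hat\psi_h-\psi|\le C\big\{\omega_\nu(\bar\eps)+E|\rho|+n^{-1}\big\},\qquad
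E|\hat\psi_h-\psi|\le C\big\{\omega_\nu(\bar\eps)+E|\rho|+n^{-1/2}\big\}.
\]
\end{theorem}

The constant does not depend on $\nu$, and $\hat\psi_0$ uses neither $\nu$ nor $\eps$. With Proposition~\ref{prop:shape}(i), the theorem is an oracle inequality over all approximations of $\theta$ by finitely many values. In particular, the bias is at most a constant times $\min(\bar\eps,\inf_cE_\nu|U-c|)+E|\rho|+n^{-1}$. In Example~\ref{ex:cate} the estimator thus benefits from accurate fits or from nearly homogeneous effects, without being told which holds.

For the converse, consider Example~\ref{ex:mean} with $W\in\mathbb R^6$. Let $\mathcal P(\nu,\eps)$ contain all pairs $(P,f)$ for which (A1) holds, $\theta$ has law $\nu$ among the treated, and $\|f-\theta\|\le\eps$. An estimator may use all the data, together with $f$, $\nu$ and $\eps$.

\begin{theorem}[Matching lower bound]\label{thm:lower}
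Let $\eta\le2/5$. There is a universal $c>0$ such that, for every law $\nu$ on $[0,1]$, every $\eps>0$, every $n$ and every estimator $T$,
\[
\sup_{\mathcal P(\nu,\eps)}E|T-\psi|\ge\max\big\{\omega_\nu(\eps)/8,\ c\var(\nu)\,n^{-1/2}\big\}.
\]
If $T$ is bounded, then also $\sup_{\mathcal P(\nu,\eps)}|ET-\psi|\ge\omega_\nu(\eps)/8$. Both bounds hold on the subclass with $\pi\ge2/5$.
\end{theorem}

Strengthening overlap across strata to strict overlap therefore does not change the minimax rate, as long as nothing else is known about $\pi$. Theorems~\ref{thm:upper} and~\ref{thm:lower} and Proposition~\ref{prop:shape} give the following at once.

\begin{corollary}\label{cor:iff}
Fix $\nu$ in the setting of Theorem~\ref{thm:lower}.
\begin{enumerate}
\item[(i)] For $\eps_n\ge n^{-1/2}$, bounded estimators with worst-case bias $o(n^{-1/2})$ exist if and only if $\omega_\nu(\eps_n)=o(n^{-1/2})$.
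\item[(ii)] For $\eps_n=n^{-1/4}$, the minimax error is $O(n^{-1/2})$ if and only if $\nu$ has finite support.
\item[(iii)] If $\nu$ has a nonzero absolutely continuous part and $\eps_n\to0$, the uncorrected average $P_nf$ attains the minimax rate $\eps_n+n^{-1/2}$.
\end{enumerate}
\end{corollary}

\subsection{Asymptotic linearity and superefficiency}

We return to the general framework and let the tolerance $h_n$ be deterministic.
\begin{enumerate}
\item[(B1)] \emph{Tolerance:} $h_n\to0$, $n^{1/2}h_n\to\infty$, and $\|f-\theta\|+\|\hat w-w\|=o_p(h_n)$.
\item[(B2)] \emph{Response:} $E|\rho|=o_p(n^{-1/2})$ and $\|R-\hat w\theta-\zeta\|=o_p(1)$.
\item[(B3)] \emph{Negligible modulus:} either (a) $P$ is fixed and $\omega_\nu(h_n)=o(n^{-1/2})$, or (b) $P$ may vary with $n$, distinct values of $\theta$ differ by at least a fixed $\Delta>0$, and $h_n=o(n^{-1/4})$.
\end{enumerate}
Condition (B2) is automatic in Example~\ref{ex:mean}. In Example~\ref{ex:cate} it holds under (B1) if $\hat m$ is consistent and the bound \eqref{eq:rho} is $o_p(n^{-1/2})$.

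\begin{theorem}[Oracle inference]\label{thm:oracle}
Under (A1) and (B1)--(B3),
\[
\hat\psi_{h_n}-\psi=P_nD+o_p(n^{-1/2}).
\]
Let $\hat\sigma^2=P_n\{\hat\gamma(R-\hat wf)+f-\hat\psi_{h_n}\}^2$. If $\var(D)$ is bounded away from zero, then $n^{1/2}(\hat\psi_{h_n}-\psi)/\hat\sigma$ converges in distribution to $N(0,1)$.
\end{theorem}

Suppose that (A2) holds with $n^{-1/2}\le\eps_n\to0$ and $\omega_\nu(\eps_n)=o(n^{-1/2})$. By Lemma~\ref{lem:dom} below, $h_n=c_n\eps_n$ satisfies (B1) and (B3a) if $c_n\to\infty$ slowly enough. The condition that Corollary~\ref{cor:iff} shows to be necessary for negligible bias is thus sufficient for the full oracle expansion.

Case (B3b) allows arbitrary sequences of distributions, so it gives uniformly valid intervals. The level sets of $\theta$ may be any measurable sets, and the estimator behaves to first order as if they were known. For a constant CATE, $D$ is the influence function of the usual partially linear estimator.

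\section{Two nuisance estimates}\label{sec:dr}

Consider Example~\ref{ex:mean} with $W\in\mathbb R^6$ and $\pi\ge\eta$. Suppose we have a score $f$ with values in $[0,1]$ and an estimate $a$ of $\alpha=1/\pi$ with values in $[1,1/\eta]$. Let $\mathcal P(\nu,\lambda,\eps,\delta)$ contain all $(P,f,a)$ such that, under $Q$,
\[
\theta\sim\nu,\qquad\alpha\sim\lambda,\qquad E_Q(f-\theta)^2\le\eps^2,\qquad E_Q(a-\alpha)^2\le\delta^2.
\]
Define
\[
\Omega(\eps,\delta)=\sup E\big(|U-U'|\,|V-V'|\big).
\]
The supremum is over all joint laws with $U,U'\sim\nu$, $V,V'\sim\lambda$, $E(U-U')^2\le\eps^2$ and $E(V-V')^2\le\delta^2$.

Take three independent samples of size $n$, and cut the ranges of $f$ and $a$ into bins of width $n^{-1/2}$. On each bin of $f$, let $\hat\theta$ be the mean treated outcome in the first sample, or zero if there is none. On each bin of $a$, let $\hat\alpha=(N+1)/(N'+1)$, where $N$ counts units and $N'$ counts treated units in the second sample. Let $\tilde\psi$ be the average of $\hat\theta+A\hat\alpha(Y-\hat\theta)$ over the third sample.

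\begin{theorem}[Doubly robust rate for every pair of laws]\label{thm:dr}
For all laws $\nu$ on $[0,1]$ and $\lambda$ on $[1,1/\eta]$, and all $\eps,\delta>0$,
\[
c\big\{\Omega(\eps,\delta)+\var(\nu)\var(\lambda)n^{-1/2}\big\}\le\inf_T\sup E|T-\psi|\le\sup E|\tilde\psi-\psi|\le C\big\{\Omega(\eps,\delta)+n^{-1/2}\big\}.
\]
The suprema are over $\mathcal P(\nu,\lambda,\eps,\delta)$, and $c,C>0$ depend only on $\eta$. The estimator $T$ may use all $3n$ observations and $(f,a,\nu,\lambda,\eps,\delta)$. For fixed nondegenerate laws, as $\eps,\delta\to0$,
\[
\Omega(\eps,\delta)\asymp
\begin{cases}
\eps\delta,&\text{if both laws have absolutely continuous parts},\\
\eps\min(\eps,\delta),&\text{if $\nu$ has finite support and $\lambda$ has such a part},\\
\delta\min(\eps,\delta),&\text{if $\lambda$ has finite support and $\nu$ has such a part},\\
\min(\eps,\delta)^2,&\text{if both laws have finite support}.
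\end{cases}
\]
\end{theorem}

The usual one-step estimator has bias $-pE_Q\{(a-\alpha)(f-\theta)\}$, which can have order $\eps\delta$ even for finitely supported laws. The estimator $\tilde\psi$ improves on this rate whenever the two laws permit it. One such case is treatment assigned by an unknown rule with finitely many probabilities.

The theorem also covers an inconsistent propensity estimate. Independent couplings and the bound $|V-V'|\le1/\eta$ give $\omega_\nu(\eps)\omega_\lambda(\delta)\le\Omega(\eps,\delta)\le\omega_\nu(\eps)/\eta$. Fix $\delta>0$ and a nondegenerate $\lambda$. Then the rate $\eps=n^{-1/4}$ guarantees root-$n$ estimation if and only if $\nu$ has finite support.

\section{Conclusion and practical considerations}

When only the accuracy of a fitted regression is known, the law of the true regression determines how much bias can be removed. For finitely valued regressions, superefficient inference under overlap across strata is possible, and transport weighting delivers it. For continuously distributed regressions, a second-order guarantee must come from other information, such as an estimate of the propensity score or specific properties of the learner.

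Our lower bounds concern the counterfactual mean and the worst fit of a given accuracy. A particular learner may do better. Wald inference requires a tolerance that dominates the learner's error, and we give no data-driven rule for choosing it. Condition (B3) is a substantive assumption about the distribution, while Theorem~\ref{thm:upper} holds without it. Finally, the independent training sample can be replaced by cross-fitting with a fixed number of folds, since the error bounds and expansions can be averaged over folds.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Audibert, J.-Y. and Tsybakov, A. (2007). Fast learning rates for plug-in classifiers. \emph{Ann. Statist.} 35.

Balakrishnan, S., Kennedy, E. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Benkeser, D., Cai, W. and van der Laan, M. (2020). A nonparametric super-efficient estimator of the average treatment effect. \emph{Statist. Sci.} 35.

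Benkeser, D., Carone, M., van der Laan, M. and Gilbert, P. (2017). Doubly robust nonparametric inference on the average treatment effect. \emph{Biometrika} 104.

Bonhomme, S. and Manresa, E. (2015). Grouped patterns of heterogeneity in panel data. \emph{Econometrica} 83.

Bonvini, M., Kennedy, E., Dukes, O. and Balakrishnan, S. (2024). Doubly-robust inference and optimality in structure-agnostic models with smoothness. arXiv:2405.08525.

Dukes, O., Vansteelandt, S. and Whitney, D. (2024). On doubly robust inference for double machine learning in semiparametric regression. \emph{J. Mach. Learn. Res.} 25.

Dunipace, E. (2021). Optimal transport weights for causal inference. arXiv:2109.01991.

Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Hahn, J. and Ridder, G. (2013). Asymptotic variance of semiparametric estimators with generated regressors. \emph{Econometrica} 81.

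Hansen, B. B. (2008). The prognostic analogue of the propensity score. \emph{Biometrika} 95.

Jankowski, H. (2014). Convergence of linear functionals of the Grenander estimator under misspecification. \emph{Ann. Statist.} 42.

Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.

Kallus, N. (2020). Generalized optimal matching methods for causal inference. \emph{J. Mach. Learn. Res.} 21.

Le Cam, L. (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. \emph{Univ. California Publ. Statist.} 1.

Liu, L., Mukherjee, R. and Robins, J. (2026). On the asymptotic inadmissibility of double machine learning estimators under structure-agnostic models. arXiv:2606.22391.

Newey, W. and Robins, J. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

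Orlitsky, A. and Suresh, A. (2015). Competitive distribution estimation: why is Good--Turing good. \emph{NeurIPS} 28.

Robins, J. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Stat. Med.} 16.

van der Laan, L., Carone, M., Luedtke, A. and van der Laan, M. (2023). Adaptive debiased machine learning using data-driven model selection techniques. arXiv:2307.12544, revised version.

van der Laan, L., Luedtke, A. and Carone, M. (2024). Doubly robust inference via calibration. arXiv:2411.02771.

Waagepetersen, A., Risom, A., Hansen, N. R. and Lundborg, A. R. (2026). Outcome-adapted automatic debiased machine learning. arXiv:2607.03351.

Zubizarreta, J. (2015). Stable weights that balance covariates for estimation with incomplete outcome data. \emph{J. Amer. Statist. Assoc.} 110.
\par}

\appendix

\section{Proofs for Section~\ref{sec:approx}}

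\begin{lemma}[Dominated couplings]\label{lem:dom}
Suppose the laws of $U$ and $U'$ are both at most $K\nu_0$, where $K\ge1$. For every $\eps>0$,
\[
E|g(U)-g(U')|\le\max\{K,\ E|U-U'|^2/\eps^2\}\ \omega_{\nu_0,g}(\eps).
\]
In particular, $\omega_{\nu_0,g}(c\eps)\le c^2\omega_{\nu_0,g}(\eps)$ for $c\ge1$. The same statements hold for $\omega_\nu$.
\end{lemma}

\begin{proof}
Average the laws of $(U,U')$ and $(U',U)$, and divide by the displayed maximum. The resulting measure has equal marginals, both at most $\nu_0$, and quadratic cost at most $\eps^2$. Placing the missing marginal mass on the diagonal gives a self-coupling and changes neither cost.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
The law of $W$ is $p\alpha\,dQ$, so
\begin{equation}\label{eq:bias}
\Psi_\phi-\psi=p\,E_Q\big[\alpha\{E_Q(\theta\mid\phi)-\theta\}\big].
\end{equation}
We work under $Q$ and write $U=\phi_0(W)$.

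\emph{Upper bound.} Let $U'$ be a conditionally independent copy of $U$ given $\phi$. Then $E|U-U'|^2=2E|U-E(U\mid\phi)|^2\le2\eps^2$. Jensen's inequality and Lemma~\ref{lem:dom} give
\[
E|\theta-E(\theta\mid\phi)|\le E|g(U)-g(U')|\le2\omega_{\nu_0,g}(\eps).
\]
Now use $p\alpha\le1/\eta$ in \eqref{eq:bias}.

\emph{Lower bound.} Take any self-coupling of $\nu_0$ with quadratic cost at most $\eps^2$. We may assume it is symmetric. Draw $U'$ from its conditional law given $U$, independently of $W$ given $U$. Choose a translated lattice of $\nu_0$-measure zero that lies within $\eps/2$ of every point. This is possible because $\nu_0$ has countably many atoms. Let $Z$ be the lattice point nearest to $(U+U')/2$, with a fixed rule for ties, and let $k(Z)=E\{g(U)\mid Z\}$.

Put $r=\alpha-E(\alpha\mid U)$, so that $|r|\le1/\eta$. Define $\phi_\pm=Z$ with conditional probability
\[
\tfrac12\big[1\pm\eta\,r\operatorname{sign}\{k(Z)-g(U)\}\big]
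\]
given $(W,U')$, and $\phi_\pm=U$ otherwise. Then $E|\phi_\pm-U|^2\le\eps^2$. Since $E(r\mid U,U')=0$, the choice between $Z$ and $U$ is independent of $(U,U')$. The value of $\phi_\pm$ reveals this choice almost surely. Hence $E(\theta\mid\phi_\pm)$ equals $k(Z)$ in the first case and $g(U)$ in the second. By \eqref{eq:bias},
\[
\Psi_{\phi_+}-\Psi_{\phi_-}=p\eta\,E\big\{\alpha r\,|k(Z)-g(U)|\big\}\ge\eta^2v_0\,E|k(Z)-g(U)|.
\]
By symmetry and the triangle inequality, the last expectation is at least $\frac12E|g(U)-g(U')|$. One of $\Psi_{\phi_+}$ and $\Psi_{\phi_-}$ differs from $\psi$ by at least half their difference. Take the supremum over couplings.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:shape}]
(i) The bound $\eps$ is the Cauchy--Schwarz inequality. The other bound follows from
\[
|x-y|\le\operatorname{dist}(x,F)+\operatorname{dist}(y,F)+2(x-y)^2/\operatorname{gap}(F).
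\]
This is clear if $x$ and $y$ share a nearest point of $F$, or if $|x-y|>\operatorname{gap}(F)/2$. In the remaining case the two distances sum to at least $\operatorname{gap}(F)-|x-y|\ge|x-y|$.

For the lower bounds, call a self-coupling an \emph{$(s,t)$-swap} if $|U-U'|\in[t,2t]$ with probability $s$ and $U=U'$ otherwise. Mixing with the diagonal coupling lowers $s$ to any smaller value. So an $(s,t)$-swap implies
\begin{equation}\label{eq:swap}
\omega_\nu(\eps)\ge\min\{st,\ \eps^2/(4t)\}.
\end{equation}

(ii) Let $q$ be the density of the absolutely continuous part. Exchange the measure $\frac12\min\{q(x),q(x+t)\}dx$ with its translate by $t$. This is a swap with $s=\int\min\{q(x),q(x+t)\}dx$, which tends to $\int q>0$ as $t\to0$. Thus $(s,t)$-swaps exist for all sufficiently small $s$ and $t$. Take $t=\eps$ in \eqref{eq:swap}.

(iii) For finite support, apply (i). Otherwise there are pairs of support points at distance $3t/2$ for arbitrarily small $t$. Exchanging mass between their $t/4$-neighborhoods gives an $(s,t)$-swap for some $s>0$. By \eqref{eq:swap}, $\liminf\omega_\nu(\eps)/\eps^2\ge1/(4t)$.

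(iv) Let $t=2^{-j}$. Part (i) with $F=\{2^{-k}:1\le k\le j\}$ gives an upper bound of order $t^{1+\kappa}+\eps^2/t$. The atoms $t$ and $2t$ give an $(s,t)$-swap with $s\asymp t^\kappa$. Choose $t\asymp\eps^{2/(2+\kappa)}$ in both bounds.
\end{proof}

\section{Proofs for Section~\ref{sec:theory}}

\subsection{Proof of Proposition~\ref{prop:iso}}

(i) Let $W$ be uniform on $[0,1]$ and let outcomes be binary. Let $\theta=1/4$ on $[0,1/2)$ and $\theta=3/4$ elsewhere. Let $A=0$ on $[1/4,1/2)$ and $A=1$ elsewhere. Then (A1) holds with $\eta=1/2$. Put $f=1/4+\eps_n$ on $[1/4,1/2+\eps_n^2)$ and $f=\theta$ elsewhere, so that $\|f-\theta\|^2\le\eps_n^2/2$ for large $n$.

The treated means at the three values of $f$ converge in probability to $1/4,3/4,3/4$. This limit is monotone and isotonic regression is a contraction in the supremum norm, so the fit has the same limit. The estimator converges to $5/8$, whereas $\psi=1/2$.

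(ii) Let $W$ be a fair coin, with distinct $\pi(0),\pi(1)\in(0,1)$, and let $Y$ be an independent fair coin. Let $f$ consist of the two treated cell means in a training sample of size $n$. Ties have vanishing probability. If the cell means in the analysis sample are ordered as those of $f$, the estimator is the stratified mean. Otherwise it is the pooled treated mean. Agreement of the orders is asymptotically a fair coin independent of the analysis sample. The two means have limiting variances $E(1/\pi)/4$ and $1/(4E\pi)$, which differ by Jensen's inequality. \qed

\subsection{Two transport lemmas}

The first lemma shows that nearly efficient weights that balance the true $\theta$ exist. The estimator does not need to compute them.

\begin{lemma}[Oracle weights]\label{lem:blocks}
Assume (A1) and (A2), and let $L\ge1$ be an integer. There are an event $\mathcal E$, weights $\gamma^\circ\in\Gamma$ defined on $\mathcal E$, and a variable $\xi\ge0$ such that
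\begin{gather*}
P(\mathcal E^c)+E\{d_\theta(\gamma^\circ)^21_{\mathcal E}\}\le C(\eps^2+L/n),\\
P_n\hat w(\gamma^\circ)^2\le P_n\bar\gamma+\xi\ \text{ on }\mathcal E,\qquad E\xi\le C(\eps+L^{-1/2}+L/n).
\end{gather*}
\end{lemma}

\begin{proof}
\emph{Blocks.} Let $\hat e=E(\hat w\mid\theta)$, so that $\|\hat e-e\|\le\min(\eps,1)$. Discard the units with $\hat e_i<\eta/2$. By Markov's inequality, their expected fraction is at most $4\min(\eps,1)^2/\eta^2$.

Condition on all the $\theta_i$. Relabel the remaining units $1,\dots,n'$ in increasing order of $\theta_i$, breaking ties by index. Their weights $\hat w_i$ are independent, with means $\hat e_i\ge\eta/2$. Extend the sequence by $\hat w_i=\hat e_i=1$ for $i>n'$. Cut it into consecutive blocks, closing a block as soon as its length is at least $L$ and its average weight is at least $\eta/4$.

Let $N_i$ be the length of the block containing $i$. If $N_i=k+1>L$, the first $k$ weights in that block have average below $\eta/4$. The block has at most $k+1$ possible starting points. Hoeffding's inequality therefore gives
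\begin{equation}\label{eq:length}
E(N_i\mid\theta_1,\dots,\theta_n)\le L+\sum_{k\ge1}(k+1)^2e^{-k\eta^2/8}\le CL.
\end{equation}

Retain the blocks $I$ contained in $\{1,\dots,n'\}$, and let $\ell$ count the sample units outside them. At most $N_{n'+1}$ of these units were not discarded, so $E\ell/n\le C\{\min(\eps,1)^2+L/n\}$. Let $\mathcal E=\{\ell\le n/2\}$. Markov's inequality bounds $P(\mathcal E^c)$. Write $\hat w(I)=\sum_{i\in I}\hat w_i$, and define $\hat e(I)$ likewise. On $\mathcal E$, set
\[
\gamma_i^\circ=\frac n{n-\ell}\,\frac{|I|}{\hat w(I)}\quad(i\in I),
\]
and $\gamma_i^\circ=0$ outside the retained blocks. These weights are at most $8/\eta$ and belong to $\Gamma$.

\emph{Imbalance.} Transport mass $|I|/n$ within each retained block, and transport the remaining mass $\ell/n$ arbitrarily. If $r_I\le2$ is the range of $\theta$ on $I$, then
\[
n\,d_\theta(\gamma^\circ)^2\le\sum_I|I|r_I^2+4\ell\le2\sum_{i<n'}N_i(\theta_{i+1}-\theta_i)+4\ell.
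\]
The increments sum to at most $2$, so \eqref{eq:length} proves the first assertion.

\emph{Size of the weights.} On $\mathcal E$ we have $\{n/(n-\ell)\}^2\le1+6\ell/n$, and so
\[
P_n\hat w(\gamma^\circ)^2\le\frac1n\sum_I\frac{|I|^2}{\hat w(I)}+\frac{C\ell}n.
\]
The block averages of $\hat w$ and $\hat e$ are bounded below, and $|I|^2/\hat e(I)\le\sum_{i\in I}1/\hat e_i$. Hence
\[
\frac{|I|^2}{\hat w(I)}\le\sum_{i\in I}\big(\bar\gamma_i+C|\hat e_i-e_i|\big)+C|\hat w(I)-\hat e(I)|.
\]
Block endpoints are stopping times for the martingale $\sum_{i\le k}(\hat w_i-\hat e_i)$. Orthogonality of its increments gives $E\sum_I\{\hat w(I)-\hat e(I)\}^2\le n$. There are at most $n/L$ retained blocks, so $E\sum_I|\hat w(I)-\hat e(I)|\le nL^{-1/2}$. Collecting the error terms defines $\xi$.
\end{proof}

The modulus concerns a population law, while the estimator couples empirical laws. The second lemma connects them at a cost of order $1/n$.

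\begin{lemma}[Dominated approximation]\label{lem:smooth}
Let $\mu_n$ be the empirical law of $n$ independent draws from a law $\mu$ on $[-1,1]$. There is a random probability measure $\tilde\mu\le3\mu$ with $E\,\mathsf W_1(\mu_n,\tilde\mu)\le20/n$.
\end{lemma}

\begin{proof}
Let $F$ be the distribution function of $\mu$. Enlarging the probability space if needed, write the draws as $F^{-1}(U_i)$ for independent uniform $U_i$. Let $H$ be the empirical distribution function of the $U_i$, and put
\[
G(u)=\inf_{0\le v\le u}\{H(v)+2(u-v)\}.
\]
Then $G$ is nondecreasing and $2$-Lipschitz, with $G(0)=0$ and $G\le H$. If $N_k$ counts the $U_i$ in $(u-k/n,u]$, then
\[
n\{H(u)-G(u)\}\le2+\sum_{k\ge1}(N_k-2k)_+.
\]
Since $x_+\le2^x$ and $E2^{N_k}\le e^k$, the right side has mean at most $2+\sum_k(e/4)^k\le5$.

The function $\tilde G(u)=G(u)+\{1-G(1)\}u$ is a $3$-Lipschitz distribution function on $[0,1]$, and $E|H(u)-\tilde G(u)|\le10/n$. Let $\tilde\mu$ be the image of its law under $F^{-1}$. Then $\tilde\mu\le3\mu$, and
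\[
E\,\mathsf W_1(\mu_n,\tilde\mu)=\int_{-1}^1E|H(F(x))-\tilde G(F(x))|\,dx\le20/n.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

With $B_n=P_n(\hat\gamma\hat w-1)\theta$, we have
\begin{equation}\label{eq:decomp}
\hat\psi_h-\psi=P_n\hat\gamma\{R-E(R\mid X)\}+(P_n\theta-\psi)+P_n\hat\gamma\rho+B_n.
\end{equation}
The weights are bounded functions of $X_1,\dots,X_n$. So the first two terms have mean zero and variance at most $C/n$, and the third has absolute mean at most $ME|\rho|$. It remains to show that
\begin{equation}\label{eq:Bn}
E|B_n|\le C\{\omega_\nu(\bar\eps)+1/n\}.
\end{equation}

The set $\Gamma$ is empty only if $P_n\hat w<\eta/8$. Since $E\hat w\ge\eta/2$, this has probability at most $C/n$, and then $|B_n|\le1$. From now on, work on the event that $\Gamma$ is nonempty.

For $\gamma\in\Gamma$, the triangle inequality for $\mathsf W_2$ gives
\begin{equation}\label{eq:triangle}
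|d_f(\gamma)-d_\theta(\gamma)|\le(1+M^{1/2})\{P_n(f-\theta)^2\}^{1/2}.
\end{equation}
Thus $d_\theta(\hat\gamma)\le h+\min_\Gamma d_\theta+C\{P_n(f-\theta)^2\}^{1/2}$. Apply Lemma~\ref{lem:blocks} with $L=1$, using $d_\theta\le2$ on $\mathcal E^c$, to obtain
\begin{equation}\label{eq:dtheta}
E\{d_\theta(\hat\gamma)^2\,1(\Gamma\ne\emptyset)\}\le C\bar\eps^{\,2}.
\end{equation}

Let $\mu$ be the law of $\theta$ under $P$. Then $d\mu/d\nu=Ew/e\le1/\eta$. Take $\tilde\mu$ from Lemma~\ref{lem:smooth}, and put $S=\mathsf W_1(\mu_n,\tilde\mu)$. Write $E_*$ for expectation given the sample and $\tilde\mu$.

Let $(U,U')$ be an optimal coupling in the definition of $d_\theta(\hat\gamma)$. Then $|B_n|\le E_*|U-U'|$, and both marginals are at most $M\mu_n$. Move each coordinate by the Markov kernel of an optimal $\mathsf W_1$ coupling from $\mu_n$ to $\tilde\mu$. The resulting pair $(\tilde U,\tilde U')$ has marginals at most $M\tilde\mu\le(3M/\eta)\nu$. Each coordinate moves by at most $MS$ in mean and by at most $2$ surely. Therefore
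\[
E_*(\tilde U-\tilde U')^2\le C\{d_\theta(\hat\gamma)^2+S\}.
\]
Lemma~\ref{lem:dom} now gives
\[
|B_n|\le2MS+E_*|\tilde U-\tilde U'|\le2MS+C\Big\{1+\frac{d_\theta(\hat\gamma)^2+S}{\bar\eps^{\,2}}\Big\}\omega_\nu(\bar\eps).
\]
Take expectations, using \eqref{eq:dtheta} and $ES\le20/n\le20\bar\eps^{\,2}$. This proves \eqref{eq:Bn}. \qed

\subsection{Proof of Theorem~\ref{thm:oracle}}

We apply the preceding bounds conditionally on the training data, with $\eps=\max(\|f-\theta\|,\|\hat w-w\|)$. With probability tending to one, (A2) holds, $\bar\eps=h_n$ and $\Gamma$ is nonempty. In case (B3b), Proposition~\ref{prop:shape}(i) gives $\omega_\nu(h_n)\le2h_n^2/\Delta$. In either case, \eqref{eq:Bn} and (B2) show that the last two terms of \eqref{eq:decomp} are $o_p(n^{-1/2})$.

Next we show that the weights converge. Write
\begin{equation}\label{eq:weights}
P_n\hat w(\hat\gamma-\bar\gamma)^2=\{P_n\hat w\hat\gamma^2-P_n\bar\gamma\}-2P_n(\hat\gamma\hat w-1)\bar\gamma+\{P_n\hat w\bar\gamma^2-P_n\bar\gamma\}.
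\end{equation}
Apply Lemma~\ref{lem:blocks} with $L\to\infty$ and $L=o(nh_n^2)$. By \eqref{eq:triangle}, $d_f(\gamma^\circ)=o_p(h_n)$. So $\gamma^\circ$ is feasible in \eqref{eq:est} with probability tending to one, and the first term of \eqref{eq:weights} is at most $\xi=o_p(1)$. The third term is $o_p(1)$ by Chebyshev's inequality, because $\bar\gamma$ is bounded, $Ew\bar\gamma^2=E\bar\gamma$ and $\|\hat w-w\|=o_p(1)$.

For the middle term, every Lipschitz function $u$ satisfies
\[
|P_n(\hat\gamma\hat w-1)\bar\gamma|\le\operatorname{Lip}(u)\,d_\theta(\hat\gamma)+(M+1)P_n|\bar\gamma-u(\theta)|,
\]
and $d_\theta(\hat\gamma)=o_p(1)$ by \eqref{eq:dtheta}. In case (B3a), Lipschitz functions are dense in $L^1(\mu)$, so the last term can be made arbitrarily small in mean. In case (B3b), $\bar\gamma$ is itself a $1/(\eta\Delta)$-Lipschitz function of $\theta$. Thus \eqref{eq:weights} is $o_p(1)$. Since the weights are bounded, $P_nw(\hat\gamma-\bar\gamma)^2=o_p(1)$ as well.

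The first term of \eqref{eq:decomp} equals
\[
P_n\bar\gamma\zeta+P_n(\hat\gamma-\bar\gamma)\zeta+P_n\hat\gamma\{R-E(R\mid X)-\zeta\}.
\]
Given $X_1,\dots,X_n$, the last two terms are centered. The middle one has conditional variance at most $n^{-1}P_nw(\hat\gamma-\bar\gamma)^2$. The last has second moment at most $n^{-1}M^2\|R-\hat w\theta-\zeta\|^2$. Both are $o_p(n^{-1/2})$, which proves the expansion.

Finally,
\[
\hat\gamma(R-\hat wf)+f-\hat\psi_{h_n}-D=\hat\gamma(R-\hat wf-\zeta)+(\hat\gamma-\bar\gamma)\zeta+(f-\theta)-(\hat\psi_{h_n}-\psi).
\]
Each term on the right is $o_p(1)$ in $L^2(P_n)$. As $D$ is uniformly bounded, $\hat\sigma^2-\var(D)=o_p(1)$, and the Lindeberg central limit theorem completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We prove a lemma for the model of Section~\ref{sec:dr}, which serves both lower bounds.

\begin{lemma}[Indistinguishable alternatives]\label{lem:lower}
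Let $p=1/\int y\,d\lambda(y)$. Over $\mathcal P(\nu,\lambda,\eps,\delta)$, every estimator $T$ based on $n$ observations satisfies
\[
\sup E|T-\psi|\ge\max\Big\{\frac p4\,\Omega(\eps,\delta),\ \frac{p\eta\var(\nu)\var(\lambda)}{8n^{1/2}}\Big\}.
\]
Every bounded estimator satisfies $\sup|ET-\psi|\ge p\,\Omega(\eps,\delta)/4$. Both bounds hold on the subclass $\mathcal P(\nu,\lambda,\eps/2,\delta/2)$.
\end{lemma}

\begin{proof}
Given a law $Q$ under which $\theta\sim\nu$ and $\alpha\sim\lambda$, define $P$ as follows. Its density with respect to $Q$ times counting measure is
\begin{equation}\label{eq:density}
p\theta\ \text{ at }(A,Y)=(1,1),\qquad p(1-\theta)\ \text{ at }(1,0),\qquad p(\alpha-1)\ \text{ at }(0,0).
\end{equation}
This distribution has treated covariate law $Q$, propensity score $1/\alpha$ and target $\psi=pE_Q(\alpha\theta)$.

Take any $S=(U,U',V,V')$ admissible in the definition of $\Omega$. Under $Q$, let $W=(S,J,\sigma)$ have independent components, with $J$ uniform on $\{1,\dots,K\}$ and $\sigma$ a uniform sign. Put $f=(U+U')/2$ and $a=(V+V')/2$. For $z\in\{-1,1\}^K$, define
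\[
\theta=f+\tfrac12z_J\sigma|U-U'|,\qquad\alpha_\pm=a\pm\tfrac12z_J\sigma|V-V'|.
\]
These have laws $\nu$ and $\lambda$, and the scores have errors at most $\eps/2$ and $\delta/2$. The targets are
\[
\psi_\pm=pE_Q(fa)\pm\tfrac p4E\big(|U-U'||V-V'|\big),
\]
whatever the value of $z$.

Let $\bar P_\pm$ be the law of the sample when $z$ is uniform. Averaging \eqref{eq:density} over $z_J$ gives $pf$, $p(1-f)$ and $p(a-1)$ for both signs. The densities of $\bar P_+$ and $\bar P_-$ therefore agree whenever $J_1,\dots,J_n$ are distinct. The $J_i$ are independent and uniform under each distribution. Hence the total variation distance between $\bar P_+$ and $\bar P_-$ is at most $n^2/K$, and
\[
\max_\pm\bar P_\pm|T-\psi_\pm|\ge\tfrac12(\psi_+-\psi_-)(1-n^2/K).
\]
For bounded $T$ we also have $\bar P_+T-\bar P_-T\to0$ as $K\to\infty$. Let $K\to\infty$ and take the supremum over $S$. This proves both bounds that involve $\Omega$.

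For the remaining bound, let $W=(x,y)$, padded with zeros, and let $\theta=f=x$ and $\alpha=a=y$. Write $\bar x$ and $\bar y$ for the means of $\nu$ and $\lambda$. Compare
\[
dQ_t=\{1+t(x-\bar x)(y-\bar y)\}\,d\nu(x)\,d\lambda(y)
\]
at $t=0$ and $t=\eta/(2n^{1/2})$. The marginals agree, and the targets differ by $pt\var(\nu)\var(\lambda)$. The likelihood ratio of one observation is within $1/(2n^{1/2})$ of one. So the $\chi^2$ divergence between the samples is at most $e^{1/4}-1$, and their total variation distance is below $1/2$. The same two-point inequality applies.
\end{proof}

To prove Theorem~\ref{thm:lower}, apply Lemma~\ref{lem:lower} with $\eta=2/5$, $\delta=1$ and $\lambda$ uniform on $\{3/2,5/2\}$. Then $p=1/2$ and $\pi\ge2/5$. Taking $V'=4-V$ shows that $\Omega(\eps,1)\ge\omega_\nu(\eps)$. On the subclass in the lemma,
\[
\|f-\theta\|^2=pE_Q\{\alpha(f-\theta)^2\}\le\tfrac54(\eps/2)^2\le\eps^2.
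\]
All these pairs $(P,f)$ therefore belong to $\mathcal P(\nu,\eps)$. \qed

\section{Proofs for Section~\ref{sec:dr}}

\begin{proof}[Proof of Theorem~\ref{thm:dr}]
The lower bound is Lemma~\ref{lem:lower} with $3n$ observations. For the upper bound, let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(Q)$. Let $\bar\theta$ and $\bar\alpha$ be the $Q$-averages of $\theta$ and $\alpha$ over the bins of $f$ and $a$, respectively. On each bin of $a$, $\bar\alpha$ is the reciprocal of the probability of treatment given that bin.

\emph{Estimation within bins.} For either nuisance, let $\Delta_b$ be the difference between its estimate and its average on bin $b$. Let $N_b$ be the treated count in that bin for $\theta$, and the total count for $\alpha$. Given these counts, the $\Delta_b$ are independent, and
\begin{equation}\label{eq:bin}
|E(\Delta_b\mid N_b)|+E(\Delta_b^2\mid N_b)\le C/(N_b+1).
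\end{equation}
For $\hat\theta$ this is immediate. For $\hat\alpha$, $N'$ is binomial with parameters $N$ and $q\ge\eta$, and $E\hat\alpha=\{1-(1-q)^{N+1}\}/q$, which bounds the bias. When $N'\ge qN/2$, the error is at most $C(|N'-qN|+1)/(N+1)$. The opposite event has probability at most $e^{-qN/8}$, and on it the error is at most $N+1+1/\eta$. This proves \eqref{eq:bin}.

Each $N_b$ is binomial with success probability at least $\eta Q(b)$, so $E(N_b+1)^{-1}\le1/\{n\eta Q(b)\}$. There are at most $Cn^{1/2}$ bins. Let $u$ be a random function, independent of the sample in question, with $\sup_xEu(x)^2\le C$. Then $E\langle u,1_b\rangle^2\le CQ(b)^2$. Separating conditional means and fluctuations in \eqref{eq:bin} gives
\begin{equation}\label{eq:linear}
E\Big|\sum_b\langle u,1_b\rangle\Delta_b\Big|\le C\sum_b\frac1n+C\Big\{\sum_b\frac{Q(b)}n\Big\}^{1/2}\le Cn^{-1/2}.
\end{equation}

By \eqref{eq:bin}, $\sup_xE\hat\alpha(x)^2\le C$. So $\tilde\psi$ differs from its conditional mean given the first two samples by at most $Cn^{-1/2}$ in $L^1$. That conditional mean is $\psi-p\langle\hat\alpha-\alpha,\hat\theta-\theta\rangle$, and
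\[
\langle\hat\alpha-\alpha,\hat\theta-\theta\rangle=\langle\hat\alpha-\alpha,\hat\theta-\bar\theta\rangle+\langle\hat\alpha-\bar\alpha,\bar\theta-\theta\rangle+\langle\bar\alpha-\alpha,\bar\theta-\theta\rangle.
\]
The bound \eqref{eq:linear} covers the first two terms.

\emph{The remaining bias.} Bin averages are projections. Hence the $L^2(Q)$ norms of $\bar\theta-\theta$ and $\bar\alpha-\alpha$ are at most $\eps+n^{-1/2}$ and $\delta+n^{-1/2}$. If $\min(\eps,\delta)<n^{-1/2}$, the last term is at most $Cn^{-1/2}$ in absolute value.

Otherwise, draw $W\sim Q$ and put $U=\theta(W)$ and $V=\alpha(W)$. Independently given $W$, draw $U'$ from the law of $\theta$ on the bin containing $f(W)$, and $V'$ from the law of $\alpha$ on the bin containing $a(W)$. These are self-couplings, with quadratic costs at most $8\eps^2$ and $8\delta^2$. By Jensen's inequality,
\[
|\langle\bar\alpha-\alpha,\bar\theta-\theta\rangle|\le E\big(|U-U'||V-V'|\big)\le8\,\Omega(\eps,\delta).
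\]
For the last step, use this coupling with probability $1/8$, and set $U'=U$ and $V'=V$ otherwise.

\emph{The four rates.} The upper bounds follow from
\[
\Omega(\eps,\delta)\le\min\{\eps\delta,\ \omega_\nu(\eps)/\eta,\ \omega_\lambda(\delta)\}.
\]
For the lower bounds, perform an $(s,t)$-swap of $\nu$ and an $(s,t')$-swap of $\lambda$ on the same event. This gives $\Omega\ge stt'$ whenever $4st^2\le\eps^2$ and $4st'^2\le\delta^2$. The proof of Proposition~\ref{prop:shape} supplies the following swaps, for a sufficiently small constant $c$ that depends on the laws.

In the first case, take $s=c$, $t=\eps/2$ and $t'=\delta/2$. In the second, take $t$ fixed, $s=c\eps^2$ and $t'=c\min(1,\delta/\eps)$. The third case is symmetric. In the fourth, take $t$ and $t'$ fixed and $s=c\min(\eps,\delta)^2$.
\end{proof}

\end{document}
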